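# Approximate Duality with Finitely Many Multipliers for Compactly Indexed Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend the approximate duality theorem of Scovel, Hush and Steinwart to programs in locally convex spaces whose continuous convex constraints depend upper semicontinuously on a compact index. The multipliers become measures, but our Kuhn–Tucker conditions still involve only finitely many constraints. Suppose that the constraints are pointwise bounded and 1-Lipschitz on the underlying closed convex set $C$ for a continuous seminorm $p$. Suppose also that the objective and the indicator of $C$ obey the $\epsilon$-subdifferential sum formula. We show that an $\epsilon$-saddle point $(x,\lambda)$ yields such conditions at $x$ with any error larger than $\epsilon+\|\lambda\|\theta_p(C)$, where $\theta_p(C)$ is twice the supremum of the lower $\ell_1$-constants of sequences in $C$. The set $C$ may be unbounded, and for no $C$ can the coefficient $\theta_p(C)$ be reduced. We apply the result to Banach spaces not containing $\ell_1$ and to support vector machines.

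**Keywords** Lagrangian duality · Approximations · Kuhn–Tucker conditions · Infinite programming · Support vector machines

## 1 Introduction

A numerical method for a convex program returns an approximate solution, and it can inspect only finitely many constraints. Scovel, Hush and Steinwart [1] addressed the first limitation. For programs with finitely many constraints in a locally convex space, their main theorem identifies three notions up to a factor 2 in the error: approximate saddle points, pairs formed by an approximate minimizer and an approximate Kuhn–Tucker vector, and solutions of approximate Kuhn–Tucker conditions. It builds on [2, Chap. 28] and is related to the earlier result [3]. They left the case of infinitely many constraints open and expected it to follow along the lines of Varaiya [4]. If a measure is used to merge all the constraints into one function, the extension is indeed routine. The resulting conditions, however, no longer single out finitely many constraints, so the second limitation remains.

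Finitely many multipliers are known to suffice for compactly indexed programs in $\mathbb R^n$ under Slater's condition [5, 6]. In infinite dimensions they suffice, up to an arbitrarily small error, under inf-compactness assumptions on a Lagrangian [7]. For Kuhn–Tucker conditions derived from the subdifferential of a supremum see [8, 9], and for the related gap between an infinite program and its biconjugate relaxation see [10].

In this paper we determine the worst-case cost of using finitely many multipliers for every closed convex set $C$, assuming a compact index set and uniformly Lipschitz constraints. Theorem 2.1 bounds the cost by an $\ell_1$-index of $C$, or of the sublevel sets of a Lagrangian. Theorem 2.2 shows that the bound given by $C$ is optimal. Together they characterize the sets over which the theorem of [1] survives the passage to infinitely many constraints. Sect. 3 contains applications.

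The closest earlier work lies in Banach space theory. Haydon [11] proved that a Banach space contains no copy of $\ell_1$ exactly when the convex hull of each weak\* compact subset of its dual has the same weak\* and norm closures. Quantitative forms are due to Granero and his coauthors [12, 13]. For affine constraints on a unit ball, our discretization estimate is in substance of this kind, and one case of our proof follows Haydon's argument. What we add is the treatment of convex constraints and of unbounded sets with the exact constant, and the resulting duality theorem. We do not bound the number of multipliers; for a related quantitative question see [14].

## 2 Main Results

We begin with the terminology. Let $X$ be a real Hausdorff locally convex space, and let $C\subset X$ be a nonempty closed convex set with indicator function $\delta_C$. Let $T$ be a nonempty compact Hausdorff space. Let $f_0:X\to\mathbb R$ be convex and lower semicontinuous, and let $f_t:X\to\mathbb R$, $t\in T$, be convex and continuous. We assume throughout that

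$$t\mapsto f_t(y)\ \text{ is bounded and upper semicontinuous for each } y\in C. \tag{1}$$

We consider the program

$$\text{(P)}\qquad \min f_0(x)\quad\text{s.t.}\quad x\in C,\quad f_t(x)\le 0,\ t\in T.$$

Its feasible set $C_0$ is assumed nonempty, and its value is $\nu:=\inf_{C_0}f_0$.

For a convex function $h$ that is finite at $x$, put
$$\partial_\epsilon h(x):=\{x^*\in X^*: h(y)\ge h(x)+x^*(y-x)-\epsilon\ \ \forall y\in X\}.$$
By [15, Theorem 2.8.3], two proper convex functions satisfy

$$\partial_\epsilon(h_1+h_2)=\bigcup_{\epsilon_1,\epsilon_2\ge0,\ \epsilon_1+\epsilon_2=\epsilon}(\partial_{\epsilon_1}h_1+\partial_{\epsilon_2}h_2),\qquad \epsilon\ge0, \tag{2}$$

if one of them is continuous at a point where both are finite. Our other standing assumption is that

$$\text{formula (2) holds for } h_1=f_0,\ h_2=\delta_C. \tag{3}$$

This is the case when $f_0$ is continuous or $C$ has an interior point.

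Let $\Lambda$ be the cone of nonnegative Radon measures on $T$, with $\|\lambda\|:=\lambda(T)$. Let $\Lambda_f$ be the subcone of finitely supported measures. For $\lambda\in\Lambda$ and $y\in C$ put

$$h_\lambda(y):=f_0(y)+\int f_t(y)\,d\lambda(t),\qquad g(\lambda):=\inf_C h_\lambda .$$

As in [1], we define

$$\begin{aligned}
\mathcal O_\epsilon(\mathrm P)&:=\{x\in C_0: f_0(x)\le\nu+\epsilon\},\\
\mathrm{KT}_\epsilon&:=\{\lambda\in\Lambda: g(\lambda)\ge\nu-\epsilon>-\infty\},\\
\mathrm{Sad}_\epsilon&:=\{(x,\lambda)\in C\times\Lambda: h_{\lambda'}(x)-\epsilon\le h_\lambda(x)\le h_\lambda(x')+\epsilon\ \ \forall (x',\lambda')\in C\times\Lambda\}.
\end{aligned}$$

The set $\mathrm{KTC}_\epsilon$ consists of the pairs $(x,\mu)\in C_0\times\Lambda_f$ such that $-\epsilon\le\sum_t\mu_tf_t(x)$ and

$$0\in\partial_{\epsilon_0}f_0(x)+\sum_{t}\partial_{\epsilon_t}(\mu_tf_t)(x)+\partial_{\epsilon_C}\delta_C(x) \tag{4}$$

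for some nonnegative numbers with $\epsilon_0+\sum_t\epsilon_t+\epsilon_C\le\epsilon$. The sums run over the support of $\mu$. Thus (4) is a finite sum, and no closure is taken.

**Definition 2.1** Let $p$ be a seminorm on $X$. A sequence $(y_n)_{n\ge1}$ is *$\theta$-separated* if

$$p\Big(\sum c_ny_n\Big)\ge\frac\theta2\sum|c_n| \tag{5}$$

for all finitely supported real sequences $(c_n)$. For $D\subset X$, let $\theta_p(D)\in[0,\infty]$ be the supremum of the $\theta\ge0$ for which $D$ contains a $\theta$-separated sequence, with $\theta_p(\emptyset):=0$.

We call $p$ *admissible for* $D\subset C$ if $f_t(y)-f_t(y')\le p(y-y')$ for all $t\in T$ and $y,y'\in D$. Let $\theta(D)$ be the infimum of $\theta_p(D)$ over the admissible seminorms, with $\inf\emptyset=\infty$. The *index* of (P) is

$$\Theta:=\inf_{\mu\in\Lambda_f}\ \sup_{\rho\in\mathbb R}\ \theta(\{y\in C:h_\mu(y)\le\rho\}).$$

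In particular, $\Theta\le\theta_p(C)$ whenever $p$ is admissible for $C$.

Let $B_p$ be the set of linear functionals $x^*$ on $X$ with $|x^*|\le p$. It is compact in the topology of pointwise convergence. By the Hahn–Banach theorem, a $\theta$-separated sequence has the following interpolation property:

$$\text{if } |b_n|\le\theta/2 \text{ for all } n,\text{ then some } x^*\in B_p \text{ satisfies } x^*(y_n)=b_n \text{ for all } n. \tag{6}$$

**Theorem 2.1** *Under assumptions* (1) *and* (3), *for all* $0\le\alpha,\beta,\epsilon<\infty$ *and* $\delta>0$, *we have:*

(i) $\mathcal O_\alpha(\mathrm P)\times\mathrm{KT}_\beta\subset\mathrm{Sad}_{\alpha+\beta}$ *and* $\mathrm{Sad}_\epsilon\subset\bigcup_{0\le\tau\le2\epsilon}\mathcal O_\tau(\mathrm P)\times\mathrm{KT}_{2\epsilon-\tau}$.

(ii) $\mathrm{KTC}_\epsilon=\mathrm{Sad}_\epsilon\cap(X\times\Lambda_f)$. *If* $\Theta<\infty$ *and* $(x,\lambda)\in\mathrm{Sad}_\epsilon$, *then there is a* $\mu\in\Lambda_f$ *with*
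$$(x,\mu)\in\mathrm{KTC}_{\epsilon+\|\lambda\|\Theta+\delta}.$$

(iii) $\mathrm{KTC}_\epsilon\subset\mathcal O_{2\epsilon}(\mathrm P)\times\mathrm{KT}_{2\epsilon}$. *If* $\Theta<\infty$ *and* $\lambda\in\mathrm{KT}_\beta$, *then, with* $\beta':=\beta+\|\lambda\|\Theta+\delta$, *there is a* $\mu\in\Lambda_f\cap\mathrm{KT}_{\beta'}$, *independent of* $\alpha$, *with*
$$\mathcal O_\alpha(\mathrm P)\times\{\mu\}\subset\mathrm{KTC}_{\alpha+\beta'}.$$

*Remark 2.1* The programs of [1] correspond to finite $T$. Indeed, an affine equality is a pair of inequalities, and a finite convex function that is continuous at one point is continuous everywhere. For finite $T$ we have $\Lambda=\Lambda_f$. The statements not involving $\Theta$ then give all of [1, Theorem 2.1], with the factor 2 removed from its part (ii). These statements are elementary and close in spirit to [3].

The remaining factors 2 are necessary. Take $X=\mathbb R$, $f_0(y)=y$ and the constraint $-y\le0$. If $C=[0,\infty)$, then $(2\epsilon,1/2)\in\mathrm{Sad}_\epsilon$, and the primal error is $2\epsilon$. If $C=[-\epsilon,\infty)$, then $(\epsilon,0)\in\mathcal O_\epsilon(\mathrm P)\times\mathrm{KT}_\epsilon$ lies in no $\mathrm{Sad}_\tau$ with $\tau<2\epsilon$.

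*Remark 2.2* Assumption (3) is used in the proof in [1] without being stated, and it cannot be dropped; compare [16]. Let $X$ be the space of finitely supported sequences with the supremum norm, and put
$$f_0(y)=y_1+\sum_{k\ge1}|y_{2k}+y_{2k+1}|,\qquad C=\{y:y_{2k-1}+y_{2k}=0\ \forall k\}.$$
Take the zero function as the only constraint. On $C$ we have $f_0(y)\ge\sum y_n=0$, so $(0,0)\in\mathrm{Sad}_0$. Since $f_0$ is sublinear and $C$ is a subspace, (4) would provide an $s\in X^*=\ell_1$ with $s\le f_0$ and $s|_C=0$. This forces $s_1=1$, $s_{2k}=s_{2k+1}$ and $s_{2k-1}=s_{2k}$ for all $k$, which is impossible in $\ell_1$.

The proof of Theorem 2.1 requires some preparation. We start with a form of Fan's minimax theorem [17].

**Lemma 2.1** *Let $D$ be a nonempty convex set, $S$ a compact Hausdorff space, and $m\in\mathbb R$. Let $\varphi:S\times D\to[-\infty,\infty)$ be upper semicontinuous in $s$, with each $\varphi(s,\cdot)$ either real and convex or identically $-\infty$. If $\max_s\varphi(s,y)\ge m$ for all $y\in D$, then some Radon probability measure $\pi$ on $S$ satisfies $\int\varphi(s,y)\,d\pi(s)\ge m$ for all $y\in D$.*

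*Proof* For $y\in D$ and $\eta>0$, the probability measures with $\int\varphi(s,y)\,d\pi\ge m-\eta$ form a weak\* compact set. It suffices to show that finitely many of these sets intersect.

Suppose that this fails for $y_1,\dots,y_k$ and $\eta$. Then the convex hull of the finite vectors $(\varphi(s,y_i))_{i\le k}$ misses the open orthant $(m-\eta,\infty)^k$. Separation gives a probability vector $c$ with $\sum c_i\varphi(s,y_i)\le m-\eta$ whenever $\varphi(s,\cdot)$ is real. By convexity, the point $\sum c_iy_i$ violates the hypothesis. □

Let $u,v$ be real convex functions on $D$. Applying the lemma to the two functions $u-m$ and $v$ gives the usual multiplier rule:

$$\text{if } \inf_D v<0 \text{ and } u\ge m \text{ on } \{v\le0\}, \text{ then } u+\kappa v\ge m \text{ on } D \text{ for some } \kappa\ge0. \tag{7}$$

The next result is the central step. It bounds the loss incurred when the measure in Lemma 2.1 must have finite support. The set $D$ need not be bounded.

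**Proposition 2.1** *Let $D\subset X$ be nonempty and convex, let $p$ be a seminorm, and let $S$ be a nonempty compact Hausdorff space. Let $f$ and $\varphi_s$, $s\in S$, be real convex functions on $D$. Assume that each $\varphi_s$ is 1-Lipschitz for $p$, and that $s\mapsto\varphi_s(y)$ is upper semicontinuous for each $y\in D$. If $m\in\mathbb R$, $\theta_p(D)<\theta'<\infty$, and*
$$f+\max_s\varphi_s\ge m\quad\text{on } D,$$
*then there is a finitely supported probability measure $\sigma$ on $S$ with*
$$f+\int\varphi_s\,d\sigma(s)\ge m-\theta'\quad\text{on } D.$$

*Proof* Suppose that there is no such $\sigma$. By Lemma 2.1, for every nonempty finite $G\subset S$ there is a $y\in D$ with

$$f(y)+\max_{s\in G}\varphi_s(y)<m-\theta'. \tag{8}$$

We first replace the $\varphi_s$ by affine minorants. For $x^*\in B_p$ put
$$r(x^*):=\max_{s\in S}\ \inf_{y\in D}\big(\varphi_s(y)-x^*(y)\big)\in[-\infty,\infty).$$
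The infimum is upper semicontinuous on $S\times B_p$. Hence the maximum is attained and $r$ is upper semicontinuous.

Each $\varphi_s$ has the convex 1-Lipschitz extension $\inf_{y'\in D}(\varphi_s(y')+p(\cdot-y'))$ to $X$. It therefore has a subgradient in $B_p$ at every point of $D$, and so
$$\max_{x^*\in B_p}\big(x^*(y)+r(x^*)\big)\ge\max_s\varphi_s(y),\qquad y\in D.$$
Lemma 2.1 now gives a Radon probability measure $\pi$ on $B_p$ with

$$f(y)+\int\big(x^*(y)+r(x^*)\big)\,d\pi(x^*)\ge m,\qquad y\in D. \tag{9}$$

Since $r$ is bounded above, (9) shows that it is $\pi$-integrable. Let $K$ be the support of $\pi$, and let $K_0:=\{x^*\in K:r(x^*)>-\infty\}$. Then $\pi(K_0)=1$, so $K_0$ is dense in $K$. Define
$$v_y(x^*):=x^*(y)-\int u^*(y)\,d\pi(u^*),\qquad \chi(x^*):=\int r\,d\pi-r(x^*)-\theta'.$$
The map $y\mapsto v_y$ is linear from $X$ into $C(K)$, and

$$\|v_y\|_\infty\le2p(y),\qquad\int v_y\,d\pi=0,\qquad\int\chi\,d\pi=-\theta'. \tag{10}$$

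Let $F\subset K_0$ be nonempty and finite. For each $x^*\in F$, the affine function $x^*+r(x^*)$ lies below some $\varphi_s$ on $D$. Applying (8) to these indices and comparing with (9), we obtain a point $y_F\in D$ for which $v_F:=v_{y_F}$ satisfies

$$v_F(x^*)<\chi(x^*),\qquad x^*\in F. \tag{11}$$

Fix an ultrafilter on the family of these sets $F$ that contains $\{F:x^*\in F\}$ for every $x^*\in K_0$. Limits in $F$, and the phrase "most $F$", refer to this ultrafilter. Put $n_F:=\|v_F\|_\infty$. We distinguish two cases.

*Case 1:* $\lim n_F<\infty$. Here we follow the argument of [11], using independent sets in the sense of Rosenthal [18].

Let $w$ be the weak\* limit of $v_F$ in $L_\infty(\pi)$. By (10), $\int(w-\chi)\,d\pi=\theta'$. Fix $\theta''$ with $\theta_p(D)<\theta''<\theta'$. For some rational $\tau$, the set
$$\{x^*\in K_0:\chi(x^*)<\tau,\ w(x^*)>\tau+\theta''\}$$
has positive measure. Choose a compact subset of positive measure, and let $E$ be the support of the restriction of $\pi$ to it.

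Let $U$ be a nonempty relatively open subset of $E$, so that $\pi(U)>0$. By (11), for most $F$ the function $v_F$ is less than $\tau$ somewhere on $U$. Moreover,
$$\lim\int_Uv_F\,d\pi=\int_Uw\,d\pi>(\tau+\theta'')\pi(U),$$
so for most $F$ it also exceeds $\tau+\theta''$ somewhere on $U$.

We can therefore choose $y_1,y_2,\ldots$ inductively among the $y_F$ with the following property. For each $k$, all $2^k$ subsets of $E$ obtained by imposing, for each $n\le k$, one of the conditions
$$v_{y_n}<\tau,\qquad v_{y_n}>\tau+\theta''$$
are nonempty. Indeed, these sets are relatively open, and most $F$ split all of them at once.

Given $c_1,\dots,c_k$, take $x_1^*\in E$ satisfying the second condition when $c_n>0$ and the first otherwise. Take $x_2^*\in E$ with the opposite pattern. Then
$$2p\Big(\sum c_ny_n\Big)\ge\sum c_n\big(v_{y_n}(x_1^*)-v_{y_n}(x_2^*)\big)\ge\theta''\sum|c_n|.$$
Thus $(y_n)$ is $\theta''$-separated, contrary to $\theta_p(D)<\theta''$.

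*Case 2:* $\lim n_F=\infty$. We show that $\theta_p(D)=\infty$, using the selection method for basic sequences of Mazur, Kadec and Pełczyński (see [19, Sect. 1.5]).

Put $u_F:=v_F/n_F$, and let $u$ be the weak\* limit of $u_F$ in $C(K)^{**}$. By (10) and (11), $u$ vanishes at $\pi$ and is nonpositive at the point masses of $K_0$. If $u\in C(K)$, then $u=0$, because $K_0$ is dense in the support of $\pi$. Hence either $u=0$ or $u$ has positive distance from $C(K)$.

Let $N\subset C(K)^*$ be the kernel of $u$. For $v\in C(K)$ put
$$\|v\|_N:=\sup\{\xi(v):\xi\in N,\ \|\xi\|\le1\}=\operatorname{dist}(v,\mathbb Ru).$$
Under either alternative there is an $\omega>0$ with $\omega\|v\|_\infty\le\|v\|_N\le\|v\|_\infty$ for all $v\in C(K)$.

Let $Y\subset C(K)$ be a finite-dimensional subspace, and let $\eta>0$. We claim that, for most $F$,

$$\|v+cu_F\|_N\ge(1-\eta)\|v\|_N,\qquad v\in Y,\ c\in\mathbb R. \tag{12}$$

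We may assume that $\|v\|_N=1$. If $|c|\ge2/\omega$, then (12) follows from the triangle inequality. For the remaining $c$, choose finitely many $\xi_i$ in the unit ball of $N$ such that $\max_i\xi_i\ge1-\eta/2$ on the $\|\cdot\|_N$-unit sphere of $Y$. For most $F$ we have $|\xi_i(u_F)|\le\eta\omega/4$ for all $i$, and (12) follows.

Fix $R>0$ and positive numbers $\eta_k<1$ with $\prod(1-\eta_k)\ge1/2$. Choose $F_1,F_2,\ldots$ such that $n_{F_k}\ge2^kR$, and such that $F_{k+1}$ satisfies (12) for $\eta=\eta_k$ and $Y=\operatorname{span}\{u_{F_1},\dots,u_{F_k}\}$.

Consider a finite sum $v=\sum c_kv_{F_k}=\sum c_kn_{F_k}u_{F_k}$. By (12), its partial sums have $\|\cdot\|_N$-norm at most $2\|v\|_N$. Taking differences of consecutive partial sums and using (10), we obtain
$$\omega\,2^kR\,|c_k|\le4\|v\|_N\le8p\Big(\sum_jc_jy_{F_j}\Big).$$
Dividing by $2^k$ and summing over $k$ shows that $(y_{F_k})$ is $(\omega R/4)$-separated. Since $R$ is arbitrary, $\theta_p(D)=\infty$, which is again a contradiction. □

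We next discretize a given multiplier while nearly preserving the value of the Lagrangian at a prescribed point.

**Proposition 2.2** *Suppose that $\Theta<\infty$. Let $x\in C$, $\delta>0$, and $\lambda\in\Lambda$ with $g(\lambda)>-\infty$. Then there is a $\mu\in\Lambda_f$ with*
$$g(\mu)\ge g(\lambda)-\|\lambda\|\Theta-\delta,\qquad|h_\mu(x)-h_\lambda(x)|\le\delta.$$

*Proof* We may assume that $M:=\|\lambda\|>0$. Put $\eta:=\delta/(2M+2)$ and $m':=g(\lambda)-M(\Theta+\eta)$. Choose $\mu_0\in\Lambda_f$ such that all the convex sets $D_\rho:=\{y\in C:h_{\mu_0}(y)\le\rho\}$ satisfy $\theta(D_\rho)<\Theta+\eta$.

The function $t\mapsto f_t(x)$ is bounded and Borel. By inner regularity there are disjoint nonempty compact sets $T_1,\dots,T_J$ with two properties. First, this function varies by at most $\eta$ on each $T_j$. Second, if $w_0$ is the measure of the complement of their union, then $w_0$ times the oscillation of the function on $T$ is at most $\eta$.

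Put $T_0:=T$, $w_j:=\lambda(T_j)$ for $j\ge1$, and $S:=T_0\times\dots\times T_J$. For $s\in S$, let $\mu^s$ be the measure that places mass $w_j$ at $s_j$ for each $j$, and put $\varphi_s:=\sum_jw_jf_{s_j}$. Then
$$|h_{\mu^s}(x)-h_\lambda(x)|\le(M+1)\eta=\delta/2,$$
and on $C$ we have
$$f_0+\max_s\varphi_s=f_0+\sum_jw_j\max_{t\in T_j}f_t\ge h_\lambda\ge g(\lambda).$$

Let $\rho>\max\{h_{\mu_0}(x),m'\}$, and let $p$ be admissible for $D_\rho$ with $\theta_p(D_\rho)<\Theta+\eta$. Apply Proposition 2.1 on $D_\rho$ with the seminorm $Mp$. It gives a finite convex combination $\mu_1$ of the $\mu^s$ with
$$h_{\mu_1}\ge m'\ \text{ on } D_\rho,\qquad|h_{\mu_1}(x)-h_\lambda(x)|\le\delta/2.$$

By (7), there is a $\kappa\ge0$ with $h_{\mu_1}+\kappa(h_{\mu_0}-\rho)\ge m'$ on $C$. Evaluation at $x$ yields
$$\kappa\le\frac{h_\lambda(x)+\delta/2-m'}{\rho-h_{\mu_0}(x)}.$$
Set $\mu:=(\mu_1+\kappa\mu_0)/(1+\kappa)$. On $C$ we have $h_\mu\ge(m'+\kappa\rho)/(1+\kappa)\ge m'$, which proves the first assertion. Moreover,
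$$|h_\mu(x)-h_{\mu_1}(x)|\le\kappa\big(|h_{\mu_0}(x)-h_\lambda(x)|+\delta/2\big).$$
The right-hand side is at most $\delta/2$ when $\rho$ is large, which proves the second assertion. □

*Proof of Theorem 2.1* For $(x,\lambda)\in C_0\times\Lambda$, introduce the nonnegative errors
$$a(x,\lambda):=f_0(x)-h_\lambda(x),\qquad b(x,\lambda):=h_\lambda(x)-g(\lambda).$$
For $x\in C$, the supremum of $h_{\lambda'}(x)$ over $\lambda'\in\Lambda$ equals $f_0(x)$ if $x\in C_0$, and is infinite otherwise. Consequently,

$$\mathrm{Sad}_\epsilon=\{(x,\lambda)\in C_0\times\Lambda:a(x,\lambda)\le\epsilon,\ b(x,\lambda)\le\epsilon\}. \tag{13}$$

When $g(\lambda)$ is finite, we also have

$$a(x,\lambda)+b(x,\lambda)=(f_0(x)-\nu)+(\nu-g(\lambda)), \tag{14}$$

and both terms on the right are nonnegative. Assertion (i) follows from (13) and (14).

Now let $\mu\in\Lambda_f$. The inequality $b(x,\mu)\le\epsilon$ says that $0\in\partial_\epsilon(f_0+\delta_C+\sum_t\mu_tf_t)(x)$. By (2) and (3), this is equivalent to (4) with $\epsilon_0+\sum_t\epsilon_t+\epsilon_C\le\epsilon$. Since $a(x,\mu)=-\sum_t\mu_tf_t(x)$, we obtain the equality in (ii).

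If $(x,\lambda)\in\mathrm{Sad}_\epsilon$, then Proposition 2.2 with $\delta/2$ provides a $\mu\in\Lambda_f$ with
$$a(x,\mu)\le\epsilon+\delta/2,\qquad b(x,\mu)\le\epsilon+\|\lambda\|\Theta+\delta.$$
This completes (ii).

The first statement of (iii) follows from (i) and (ii). If $\lambda\in\mathrm{KT}_\beta$, then Proposition 2.2, applied with any $x\in C$, gives a $\mu\in\Lambda_f\cap\mathrm{KT}_{\beta'}$. The last inclusion again follows from (i) and (ii). □

We now show that the bound $\Theta\le\theta_p(C)$ gives the correct worst-case loss for every $C$. The construction exploits the familiar fact that a finite set can be avoided by a set of almost full measure.

**Theorem 2.2** *Let $p$ be a continuous seminorm, and let $0<\theta<\theta_p(C)$. There is a program* (P) *over $C$ with the following properties:*

(i) *The functions $f_0$ and $f_t$ are continuous and affine, $t\mapsto f_t(y)$ is continuous for each $y$, and $p$ is admissible for $C$. Some $\hat x\in C$ satisfies $\max_tf_t(\hat x)<0$.*

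(ii) *There is a pair $(x,\lambda)\in\mathrm{Sad}_0$ with $\|\lambda\|=1$.*

(iii) *Every $\mu\in\Lambda_f$ satisfies $g(\mu)\le\nu-\theta$, and $(x,\mu)\notin\mathrm{KTC}_\epsilon$ for all $\epsilon<\theta$.*

*Proof* Choose a $\theta'$-separated sequence $(y_n)$ in $C$ with $\theta'>\theta$. Let $P$ be the coin-tossing measure on $\Omega:=\{0,1\}^{\mathbb N}$, and let $A_3,A_4,\ldots$ enumerate the clopen subsets of $\Omega$. Let $T$ be the compact set of pairs $(s,x^*)\in\Omega\times B_p$ satisfying
$$x^*(y_2-y_1)=\theta-\theta',\qquad x^*(y_n-y_1)=\theta\,\mathbf 1_{A_n}(s),\quad n\ge3.$$
The numbers $0$, $\theta-\theta'$ and $\theta$ lie in an interval of length $\theta'$. Hence (6) shows that $T$ projects onto $\Omega$. There is therefore a Radon probability measure $\lambda$ on $T$ whose image is $P$.

For $t=(s,x^*)$ put
$$f_t(y):=x^*(y-y_1),\qquad f_0(y):=-\int f_t(y)\,d\lambda(t).$$
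Then (i) holds with $\hat x=y_2$. All these functions vanish at $x:=y_1$, and $h_\lambda\equiv0$. Thus $\nu=0$ and (ii) holds.

Let $\mu\in\Lambda_f$ and $\eta>0$. Choose $A_n$ with $P(A_n)\ge1-\eta$ that contains none of the first coordinates of the points in the support of $\mu$. Then $f_t(y_n)=0$ on this support, and so
$$h_\mu(y_n)=f_0(y_n)=-\theta P(A_n)\le-\theta(1-\eta).$$
It follows that $g(\mu)\le-\theta$. Since $h_\mu(x)=0$, we have $b(x,\mu)\ge\theta$, which proves (iii). □

The two theorems give the following characterization.

**Corollary 2.1** *For a continuous seminorm $p$, the following statements are equivalent:*

(i) $\theta_p(C)=0$.

(ii) *For every program* (P) *over $C$ with $p$ admissible for $C$, every $\epsilon\ge0$, every $(x,\lambda)\in\mathrm{Sad}_\epsilon$ and every $\delta>0$, there is a $\mu\in\Lambda_f$ with $(x,\mu)\in\mathrm{KTC}_{\epsilon+\delta}$.*

*Remark 2.3* The example in Theorem 2.2 has an exact saddle point. When $\theta_p(C)>0$, therefore, no constant in place of the factor 2 of [1] can restore the theorem. The optimality concerns the worst program over $C$. An individual program may lose less than $\|\lambda\|\Theta$.

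Under Slater's condition we obtain a Kuhn–Tucker theorem, in the form given for finite programs in [3], in which only finitely supported multipliers appear.

**Corollary 2.2** *Suppose that $\nu>-\infty$, that $\Theta<\infty$, and that $s:=-\max_tf_t(\hat x)>0$ for some $\hat x\in C$. Then*
$$\sup_{\mu\in\Lambda_f}g(\mu)\ge\nu-\frac{f_0(\hat x)-\nu}{s}\,\Theta.$$
*If $\Theta=0$, then a point $x\in C_0$ belongs to $\mathcal O_\epsilon(\mathrm P)$ if and only if, for every $\delta>0$, the inclusion* (4) *holds for some $\mu\in\Lambda_f$ and some nonnegative errors with*
$$\epsilon_0+\sum_t\epsilon_t+\epsilon_C-\sum_t\mu_tf_t(x)\le\epsilon+\delta.$$

*Proof* By (7), $f_0+\kappa\max_tf_t\ge\nu$ on $C$ for some $\kappa\ge0$. Evaluation at $\hat x$ gives $\kappa\le(f_0(\hat x)-\nu)/s$. Lemma 2.1 provides a $\lambda\in\mathrm{KT}_0$ with $\|\lambda\|=\kappa$, and Theorem 2.1(iii) gives the first assertion.

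For a fixed $\mu$, the condition in the second assertion is equivalent to $a(x,\mu)+b(x,\mu)\le\epsilon+\delta$, that is, to $f_0(x)-g(\mu)\le\epsilon+\delta$. When $\Theta=0$ we have $\sup_{\Lambda_f}g=\nu$, and the assertion follows. □

## 3 Applications

To use Theorem 2.1, one needs conditions under which the index vanishes. In this section $X$ is a Banach space and $p$ is its norm. A set is *weakly precompact* if each of its sequences has a weakly Cauchy subsequence.

**Lemma 3.1** *If $D\subset W+N$, where $W$ is weakly precompact and $N$ is a finite-dimensional subspace, then $\theta_p(D)=0$.*

*Proof* Suppose that $y_n=w_n+e_n$, with $w_n\in W$ and $e_n\in N$, is $\theta$-separated for some $\theta>0$. Passing to a subsequence, we may assume that $(w_n)$ is weakly Cauchy. By (6), every bounded real sequence has the form $(x^*(w_n))_n+(x^*(e_n))_n$ with $x^*\in X^*$. The first summand converges, and the second ranges over a finite-dimensional space. The convergent sequences would thus have finite codimension in $\ell_\infty$, which is false. □

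**Theorem 3.1** *Let $X$ be a Banach space.*

(i) *Suppose that $X$ contains no isomorphic copy of $\ell_1$. Consider a program* (P) *and some $\mu_0\in\Lambda_f$, possibly zero. Assume that each set $\{y\in C:h_{\mu_0}(y)\le\rho\}$ lies in the sum of a bounded set and a finite-dimensional subspace, and that the $f_t$ have a common Lipschitz constant on it. Then $\Theta=0$.*

(ii) *If $X$ contains an isomorphic copy of $\ell_1$, then the conclusions of Theorem 2.2 hold on the closed unit ball of $X$ for every $0<\theta<2$.*

*Proof* By Rosenthal's theorem [18], bounded subsets of a space not containing $\ell_1$ are weakly precompact. Since $\theta_{Lp}=L\theta_p$ for $L>0$, Lemma 3.1 gives (i).

If $X$ contains $\ell_1$, then James's theorem [20] provides, for each $\eta>0$, unit vectors $y_n$ with $\|\sum c_ny_n\|\ge(1-\eta)\sum|c_n|$. The unit ball therefore has $\theta_p=2$, and Theorem 2.2 gives (ii). □

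*Example 3.1* Theorem 2.1 also applies to sets that are unbounded in infinitely many directions. In $X=\ell_2$, consider the closed convex set
$$C:=\{y: y_k\ge0,\ y_{k+1}\le\min(y_k/2,\sqrt{y_k})\ \text{ for all } k\ge1\}.$$
Let $x^*\ne0$, and let $j$ be the index of its first nonzero coordinate. For $y\in C$ we have $\|(y_k)_{k>j}\|\le2\sqrt{y_j}$, and hence

$$|x^*(y)|\ge|x^*_j|\,y_j-2\|x^*\|\sqrt{y_j}. \tag{15}$$

Every coordinate is unbounded on $C$, so by (15) no nonzero continuous functional is bounded on $C$. In particular, $C$ does not lie in the sum of a bounded set and a finite-dimensional subspace.

Nevertheless, $\theta_p(C)=0$. Indeed, suppose that a sequence in $C$ is $\theta$-separated with $\theta>0$. By (6), some $x^*\ne0$ is constant on it. By (15), its $j$th coordinates are then bounded. The sequence thus lies in the sum of a bounded set and the span of the first $j-1$ unit vectors, contrary to Lemma 3.1. Consequently, every program (P) over $C$ with uniformly Lipschitz constraints has $\Theta=0$, with no coercivity required of the objective.

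*Example 3.2* (Support Vector Machines) Let $H$ be a Banach space, and let $t\mapsto z_t\in H^*$ be a weak\* continuous family of feature vectors on a compact space $T$. Let the labels $y_t\in\{-1,1\}$ be continuous in $t$, and let the uncertainty radii $r_t\ge0$ be upper semicontinuous in $t$. For $\gamma>0$, consider the following robust version of the hard-margin problem of [21]:
$$\begin{aligned}
\min\quad&\gamma\|\psi\|^2,\qquad\psi\in H,\ \eta\in\mathbb R,\\
\text{s.t.}\quad&1-y_t\big(z_t(\psi)+\eta\big)+r_t\|\psi\|\le0,\qquad t\in T.
\end{aligned}$$
Assume that it is feasible. Doubling a feasible point gives a Slater point. The constraints are uniformly Lipschitz. The sublevel sets of the objective are bounded in $\psi$ and unbounded in the offset $\eta$.

If $H$ contains no copy of $\ell_1$, then Rosenthal's theorem and Lemma 3.1 give $\Theta=0$, whether or not $H$ is reflexive. By Corollary 2.2, for each $\delta>0$ there is a multiplier $\mu\in\mathrm{KT}_\delta$ supported on finitely many examples. By Theorem 2.1, this single multiplier satisfies $(x,\mu)\in\mathrm{KTC}_{\epsilon+\delta}$ for every $\epsilon\ge0$ and every $\epsilon$-minimizer $x=(\psi,\eta)$.

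The conclusion fails for $H=C[0,1]$. Take $r_t=0$, let the negative examples be the evaluations at the points of $[0,1]$, and let the only positive example be $\psi\mapsto2\int_0^1\psi$. Feasibility implies $2\int\psi-\max\psi\ge2$, and so $\|\psi\|\ge2$. Since $(\psi,\eta)=(2,-3)$ is feasible, $\nu=4\gamma$.

Now keep only finitely many negative examples, and let $c>2/3$. Take $\eta=c-1$ and a function $\psi$ of norm $c$ that equals $-c$ at these points and has integral sufficiently close to $c$. This pair satisfies the retained constraints. Every finite subproblem therefore has value at most $4\gamma/9$.

## References

1. Scovel, C., Hush, D., Steinwart, I.: Approximate duality. J. Optim. Theory Appl. **135**, 429–443 (2007)
2. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
3. Strodiot, J.-J., Nguyen, V.H., Heukemes, N.: $\epsilon$-optimal solutions in nondifferentiable convex programming and some related questions. Math. Program. **25**, 307–328 (1983)
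4. Varaiya, P.P.: Nonlinear programming in Banach space. SIAM J. Appl. Math. **15**, 284–293 (1967)
5. Borwein, J.M.: Direct theorems in semi-infinite convex programming. Math. Program. **21**, 301–318 (1981)
6. Shapiro, A.: Semi-infinite programming, duality, discretization and optimality conditions. Optimization **58**, 133–161 (2009)
7. Goberna, M.A., López, M.A., Volle, M.: Primal attainment in convex infinite optimization duality. J. Convex Anal. **21**, 1043–1064 (2014)
8. Correa, R., Hantoute, A., López, M.A.: Valadier-like formulas for the supremum function II: the compactly indexed case. arXiv:1707.03774 (2017)
9. Caro, S., Hantoute, A.: Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions. arXiv:2602.12821 (2026)
10. Correa, R., Hantoute, A., López, M.A.: Relaxation in infinite convex programming under Slater-type regularity conditions. arXiv:2602.05457 (2026)
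11. Haydon, R.: Some more characterizations of Banach spaces containing $\ell_1$. Math. Proc. Camb. Philos. Soc. **80**, 269–276 (1976)
12. Granero, A.S., Sánchez, M.: Convex $w^*$-closures versus convex norm-closures in dual Banach spaces. J. Math. Anal. Appl. **350**, 485–497 (2009)
13. Granero, A.S., Hernández, J.M.: On James boundaries in dual Banach spaces. J. Funct. Anal. **263**, 429–447 (2012)
14. Ivanov, G.: On Banach spaces with the Helly approximation property. arXiv:2603.22743 (2026)
15. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, River Edge (2002)
16. Wachsmuth, G.: A convex, finite and lower semicontinuous function with empty subdifferential. arXiv:2409.18650 (2024)
17. Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953)
18. Rosenthal, H.P.: A characterization of Banach spaces containing $\ell^1$. Proc. Natl. Acad. Sci. USA **71**, 2411–2413 (1974)
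19. Albiac, F., Kalton, N.J.: Topics in Banach Space Theory. Springer, New York (2006)
20. James, R.C.: Uniformly non-square Banach spaces. Ann. Math. **80**, 542–550 (1964)
21. Vapnik, V.N.: Statistical Learning Theory. Wiley, New York (1998)
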